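\documentclass[12pt,letterpaper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Err}{Err}
\DeclareMathOperator{\supp}{supp}
\newcommand{\ee}{\mathbb E}
\newcommand{\cC}{\mathcal C}
\newcommand{\cD}{\mathcal D}
\newcommand{\cK}{\mathcal K}
\newcommand{\cM}{\mathcal M}
\newcommand{\cU}{\mathcal U}
\newcommand{\Pe}{P_{\mathrm e}^{\star}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle#1|}
\newcommand{\proj}[1]{\ket{#1}\!\bra{#1}}
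\newcommand{\norm}[1]{\|#1\|}
\allowdisplaybreaks[1]

\title{\textbf{Quantum simultaneous decoding of random codes with a\\ constant independent of the number of senders}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The receiver of a channel with $k$ senders can err in $2^k-1$ ways, one for each set of wrongly decoded messages. Classically, the decoding error is at most the sum of the errors of binary tests chosen separately for these sets. The quantum analogues due to Sen and to Wilde lose a fractional power of the testing error and a factor at least exponential in $k$. For finite-dimensional outputs, average error, and independent random codebooks, we remove both losses: the expected error of the best decoder is at most eight times the classical expression, for every $k$. The same constant holds for position-based entanglement-assisted coding and for distributed compression by two-universal hashing. For an arbitrary fixed ensemble we prove a linear bound with constant $2\cdot5^k+1$, and we show that growth of order at least $(8/7)^k$ is unavoidable. The random-coding theorem therefore cannot come from averaging a deterministic bound of this form. We derive it from a log-determinant estimate of the minimum error and a trace inequality that treats one sender at a time without loss. A sharper form of the theorem is tight up to a factor depending only on $k$. It gives the exact order of the random-coding error, including its polynomial prefactor, at positive interior rates of memoryless channels whose outputs are positive definite and satisfy a nondegeneracy condition.
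\end{abstract}

\tableofcontents

\section{Introduction}\label{sec:intro}

\subsection{Background and motivation}
In a classical--quantum multiple-access channel, $k$ senders choose classical inputs and one receiver measures the resulting quantum state. Winter found the capacity region by decoding the messages one after another~\cite{Winter}. Whether a single measurement can decode independent codebooks at all rates of the region was settled for two senders by Fawzi \textit{et al}.~\cite{Fawzi}, related to multiple hypothesis testing by Qi \textit{et al}.~\cite{QWW}, and answered in general by Sen~\cite{SenJoint,SenNetwork}.

The quantitative question is how the decoding error depends on the errors of separate binary tests. Suppose that each message tuple has one test for every nonempty set of senders whose messages could be wrong. Let $a$ be the average sum of the probabilities that the tests of the true tuple reject, and let $b$ be the average sum of the probabilities that competing tuples are accepted. A classical receiver intersects the tests and has error at most $a+b$. Quantum tests need not commute, and their intersection may be trivial.

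Wilde~\cite[Theorem~6.2]{Wilde} proved that every ensemble indexed by message tuples has a decoder with error at most
\begin{equation}\label{eq:wilde}
 \sqrt{1-(1-\delta)^k}+\bigl(1-\sqrt{1-\delta}\bigr)^{-k}a+b,
 \qquad 0<\delta<1.
\end{equation}
When the first term is held fixed, the coefficient of $a$ is $2^{\Theta(k\log k)}$. When $b=0$ and $\delta$ is optimized, the refined version of \eqref{eq:wilde} is of order $a^{1/k}$. Sen's general lemma gives order $a^{1/3}$ with a doubly exponential constant~\cite[Section~10.4]{Wilde}. His two-sender bound, which underlies the recent general capacity formula of Kubo and Nagaoka~\cite{KuboNagaoka}, gives order $a^{1/2}$. For one sender, by contrast, Cheng proved the classical bound $a+b$~\cite{Cheng}. We ask which of the losses for several senders are necessary.

\subsection{Summary of contributions}
All results concern finite alphabets, finite-dimensional systems, and the minimum average error $\Pe$.

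We first remove the additive term and the fractional power from \eqref{eq:wilde}. Every fixed ensemble satisfies (Theorem~\ref{thm:fixed})
\begin{equation}\label{eq:intro-fixed}
 \Pe\le\bigl(\sqrt b+\sqrt{2\cdot5^k\,a}\,\bigr)^2.
\end{equation}
An exponential constant is necessary here. There are pure-state ensembles with $a+b\le4(7/8)^k$ and $\Pe\ge\frac12-o(1)$ (Theorem~\ref{thm:obstruction}). The best constant in a deterministic linear bound is thus $2^{\Theta(k)}$.

Our main result is that this obstruction disappears for independent random codebooks $\cC$. For every number of senders (Theorem~\ref{thm:main}),
\begin{equation}\label{eq:intro-random}
 \ee_\cC\Pe\le8\sum_{\varnothing\ne S\subseteq[k]}(\alpha_S+N_S\beta_S).
\end{equation}
Here $\alpha_S$ and $\beta_S$ are the two errors of an arbitrary binary test for the error set $S$, and $N_S$ counts the competitors of that type. Apart from the factor eight, this is the classical union bound. The same factor suffices for position-based entanglement-assisted coding and for distributed compression by independent two-universal hashes (Theorems~\ref{thm:ea} and~\ref{thm:compression}).

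The proof of \eqref{eq:intro-random} passes through a smaller quantity that involves no tests. We show that this quantity also bounds $\ee_\cC\Pe$ from below, up to a factor depending only on $k$. For fixed $k$, positive interior rates, and memoryless channels with nondegenerate positive definite outputs, we evaluate it and obtain the expected error up to a factor independent of the blocklength (Theorem~\ref{thm:order}).

\subsection{Organization of the paper}
Section~\ref{sec:notation} collects operator inequalities. Section~\ref{sec:problem} states the coding theorem and gives the obstruction for fixed ensembles. Section~\ref{sec:packing} proves two deterministic packing bounds, and Section~\ref{sec:random} proves the coding theorem. Sections~\ref{sec:ea}--\ref{sec:order} contain the applications. Section~\ref{sec:relation} identifies the borrowed ingredients and the limits of the results, and Section~\ref{sec:conclusion} concludes.

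\section{Notation and preliminary facts}\label{sec:notation}
Our estimates use one family of trace functionals. We define it here and compare it with the cost of a binary test.

\subsection{States, operators, and measurements}
Logarithms are natural, and $[M]\coloneqq\{1,\ldots,M\}$. We write $\norm\cdot$ for the vector and operator norms and $\norm\cdot_2$ for the Hilbert--Schmidt norm. The spectral projector of $A$ for $(t,\infty)$ is $\{A>t\}$, and $\{A\ge t\}$ is defined likewise. An effect is an operator $0\le T\le I$. For a finite family $A=(A_m)_m$ of positive semidefinite operators, set
\begin{equation}
 \Err(A)\coloneqq\min_\Lambda\sum_m\Tr[(I-\Lambda_m)A_m],
\end{equation}
where $\Lambda$ ranges over positive operator-valued measures (POVMs). Allowing a failure outcome does not change the minimum. An ensemble $(p_m,\rho_m)_m$ has minimum average error $\Pe=\Err((p_m\rho_m)_m)$. Its pretty-good measurement has error at most $2\Pe$~\cite{BarnumKnill}, so each upper bound below also holds for that measurement at the cost of a factor two.

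\subsection{A family of trace functionals}
For $u\ge0$, define
\begin{equation}
 g(u)\coloneqq\frac u{1+u},\qquad
 f(u)\coloneqq\int_0^1g(\theta u)\dd\theta,\qquad
 \varphi(u)\coloneqq uf(u)=u-\ln(1+u).
\end{equation}
The function $g$ is operator monotone and operator concave, and hence so is $f$. The operator Jensen inequality gives $\mathcal E(f(Y))\le f(\mathcal E(Y))$ for $Y\ge0$ and every unital completely positive map $\mathcal E$, including an expectation~\cite{HansenPedersen}. For $c\ge0$ and $Y\ge0$, put
\begin{equation}
 \Phi_c(Y)\coloneqq\Tr[Yf(cY)].
\end{equation}
Thus $\Phi_0=0$, and $\Phi_c(Y)=c^{-1}\Tr\varphi(cY)$ for $c>0$. Since $\varphi'=g$, the gradient of $\Phi_c$ at $Y$ is $g(cY)$. Integrating along a segment gives, for $X,Y\ge0$,
\begin{equation}\label{eq:increment}
 0\le\Phi_c(Y+X)-\Phi_c(Y)\le\Tr[Xg(cY+cX)]\le\Tr X,
 \qquad \Phi_c(Y)\le\tfrac c2\Tr Y^2.
\end{equation}
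Completing the square gives, for $Z\ge0$ and every vector $u$,
\begin{equation}\label{eq:variational}
 \bra ug(Z)\ket u=\min_v\bigl\{\bra vZ\ket v+\norm{u-v}^2\bigr\},
\end{equation}
with minimizer $v=(I+Z)^{-1}u$.

\subsection{Binary testing costs}
Let $A=\sum_j\lambda_j\proj{u_j}$ be a spectral decomposition with all $\lambda_j>0$, and let $B\ge0$. For every effect $T$,
\begin{equation}\label{eq:harmonic}
 h(A,B)\coloneqq\sum_j\lambda_j\bra{u_j}g(B/\lambda_j)\ket{u_j}
 \le\Tr[(I-T)A]+\Tr[TB].
\end{equation}
To see this, take $v=Tu_j$ in \eqref{eq:variational}, sum over $j$, and use $T^2\le T$ and $(I-T)^2\le I-T$. This is the harmonic-mean form of the Nussbaum--Szko\l a bound~\cite{NS,ChengLiuMultiple}. The next lemma connects it with $\Phi_c$.

\begin{lemma}[Integration over spectral levels]\label{lem:levels}
Let $v_1,\ldots,v_J$ be vectors and $\theta_1,\ldots,\theta_J>0$. Put $F(t)\coloneqq\sum_{j:\theta_j>t}\proj{v_j}$, let $F(t^-)$ be the same sum over $\theta_j\ge t$, and put $\Sigma\coloneqq\sum_j\theta_j\proj{v_j}$. For every $c\ge0$,
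\begin{equation}\label{eq:levels}
 \int_0^\infty\Phi_c(F(t))\dd t
 \le\sum_j\theta_j\bra{v_j}g(cF(\theta_j^-))\ket{v_j}
 \le\sum_j\theta_j\bra{v_j}g(c\Sigma/\theta_j)\ket{v_j}.
\end{equation}
\end{lemma}
\begin{proof}
Order the $\theta_j$ decreasingly and set $F_j\coloneqq\sum_{i\le j}\proj{v_i}$. By summation by parts, the integral equals $\sum_j\theta_j[\Phi_c(F_j)-\Phi_c(F_{j-1})]$. By \eqref{eq:increment}, the bracket is at most $\bra{v_j}g(cF_j)\ket{v_j}$. Finally, $F_j\le F(\theta_j^-)\le\Sigma/\theta_j$, and $g$ is operator monotone.
\end{proof}

\section{The problem and the obstruction}\label{sec:problem}
We state the coding theorem and then show why its proof has to use the randomness of the codebooks before the tests are combined.

\subsection{Channel, codebooks, and coding theorem}
Fix positive integers $M_1,\ldots,M_k$, and set $\cM\coloneqq\prod_i[M_i]$ and $M\coloneqq\prod_iM_i$. For $m,\ell\in\cM$ and $S\subseteq[k]$, define
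\begin{equation}
 S(m,\ell)\coloneqq\{i:m_i\ne\ell_i\},\qquad N_S\coloneqq\prod_{i\in S}(M_i-1).
\end{equation}
Each $m$ has exactly $N_S$ tuples $\ell$ with $S(m,\ell)=S$.

A channel maps $x=(x_1,\ldots,x_k)$ to a state $\rho_x$ on $B$. Fix a product distribution $p(x)=\prod_ip_i(x_i)$, and discard letters of probability zero. We write $\ee_S$ for the average over $x_S\coloneqq(x_i)_{i\in S}$, whose distribution is denoted by $p_S$, with the other inputs held fixed. A plain $\ee$ averages over everything that is random. In the random codebook $\cC$, all codewords $x_i(m_i)$ are drawn independently from the respective $p_i$. The messages are uniform, so that $\Pe=\Err((\rho_{x(m)})_m)/M$, where $x(m)\coloneqq(x_i(m_i))_i$.

For each nonempty $S$, choose effects $T_{S,x}$ and define
\begin{gather}
 \alpha_S\coloneqq\ee\Tr[(I-T_{S,x})\rho_x],\qquad
 \beta_S\coloneqq\ee\Tr[T_{S,x}\,\ee_S\rho_x],\\
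 \cU_S\coloneqq\int_0^\infty\ee\,\Phi_{N_S}\bigl(\ee_S\{\rho_x>t\}\bigr)\dd t.\label{eq:US}
\end{gather}
The quantity $\cU_S$ does not involve the tests. It plays the part of the random-coding union bound~\cite{PPV} for the error set $S$.

\begin{theorem}[Simultaneous decoding of random codes]\label{thm:main}
For every $k$, every finite-alphabet channel with finite-dimensional output, every product input distribution, all message sizes, and all effects $T_{S,x}$, the independent random codebook satisfies
\begin{equation}\label{eq:main-upper}
 \ee_\cC\Pe\le8\sum_{S\ne\varnothing}\cU_S\le8\sum_{S\ne\varnothing}(\alpha_S+N_S\beta_S).
\end{equation}
Conversely, for every nonempty $S\subseteq[k]$,
\begin{equation}\label{eq:main-lower}
 \ee_\cC\Pe\ge2^{-|S|-9}\,\cU_S.
\end{equation}
For \eqref{eq:main-upper}, it suffices that the $k$ codebooks be mutually independent and that the codewords of Sender~$i$ be pairwise independent with distribution $p_i$.
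\end{theorem}

\subsection{Why fixed ensembles require an exponential constant}
Let $(p_m,\rho_m)_{m\in\cM}$ be an arbitrary ensemble, with an effect $T_{S,m}$ for each $m$ and each nonempty $S$. As in~\cite{Wilde}, define
\begin{equation}\label{eq:ab}
 a\coloneqq\sum_{S\ne\varnothing}\sum_mp_m\Tr[(I-T_{S,m})\rho_m],\qquad
 b\coloneqq\sum_m\sum_{\ell\ne m}p_\ell\Tr[T_{S(m,\ell),m}\,\rho_\ell].
\end{equation}
For a random codebook and $T_{S,m}=T_{S,x(m)}$, the mean of $a+b$ is $\sum_S(\alpha_S+N_S\beta_S)$. A deterministic bound $\Pe\le C(a+b)$ with an absolute constant would therefore give a result like \eqref{eq:main-upper}. No such bound holds, even with an additive allowance.

\begin{theorem}[Exponential obstruction]\label{thm:obstruction}
For every $k$, there are a uniform pure-state ensemble indexed by $[4]^k$ and projectors $T_{S,m}$ such that
\begin{equation}
 a+b\le4\Bigl(\frac78\Bigr)^k,\qquad
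 \sqrt{1-\Pe}\le\sqrt{\frac{1+2^{-k}}2}+\Bigl(\frac45\Bigr)^{k/2}.
\end{equation}
Hence, if $0\le d<1/2$ is fixed and $\Pe\le d+C_k(a+b)$ holds for all ensembles and tests, then $C_k=\Omega((8/7)^k)$.
\end{theorem}
\begin{proof}
Let $J$ be the $4\times4$ all-ones matrix, put $\eta\coloneqq(8/15)^k$, and define
\begin{equation}
 F_0\coloneqq I+(I-J/2)^{\otimes k},\qquad F_1\coloneqq\eta\,(I+J/2)^{\otimes k}.
\end{equation}
The matrix $I-J/2$ is a symmetric involution of trace two. Thus $F_0\ge0$ has rank $(4^k+2^k)/2$. Also $F_1\ge0$. The diagonal entries of $F_0+F_1$ equal $\nu\coloneqq1+2^{-k}+(4/5)^k\ge1$. Its $(m,\ell)$ entry for $S(m,\ell)=S\ne\varnothing$ is
\begin{equation}
 c_S\coloneqq2^{-k}\bigl[(-1)^{|S|}+\eta\,3^{k-|S|}\bigr].
\end{equation}
In two orthogonal spaces, choose vectors $v_m$ and $w_m$ with Gram matrices $F_0/\nu$ and $F_1/\nu$. The signal vectors are the unit vectors $\psi_m\coloneqq v_m+w_m$.

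\emph{The minimum error.}
Each $\proj{v_m}$ is bounded by the projector onto the span of all the $v_\ell$. Every POVM therefore obeys $\sum_m\norm{\Lambda_m^{1/2}v_m}^2\le(4^k+2^k)/2$. Moreover, $\norm{w_m}^2\le(4/5)^k$. The triangle inequality for $(4^{-k}\sum_m\norm{\Lambda_m^{1/2}\psi_m}^2)^{1/2}$ gives the bound on $\Pe$.

\emph{The tests.}
Fix $m$ and $S\ne\varnothing$, and let $\mathcal L$ be the set of the $3^{|S|}$ tuples $\ell$ with $S(m,\ell)=S$. The principal submatrix of $F_0+F_1$ on $\mathcal L$ has constant row sum
\begin{equation}
 \gamma_S=1+(-1)^{|S|}2^{-k}+\eta\,(5/2)^{|S|}(3/2)^{k-|S|}
 \ge\eta\,(5/2)^{|S|}(3/2)^{k-|S|}.
\end{equation}
The vector $(c_S/\gamma_S)\sum_{\ell\in\mathcal L}\psi_\ell$ has inner product $c_S/\nu$ with every $\psi_\ell$, $\ell\in\mathcal L$. It is therefore the projection of $\psi_m$ onto their span, and its squared norm is $3^{|S|}c_S^2/(\nu\gamma_S)$.

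Consider two tests. The projector onto the orthogonal complement of this span accepts no competitor in $\mathcal L$, and rejects $\psi_m$ with probability at most $3^{|S|}c_S^2/\gamma_S$. The projector $\proj{\psi_m}$ never rejects $\psi_m$, and its false-acceptance probabilities on $\mathcal L$ sum to at most $3^{|S|}c_S^2$. Let $T_{S,m}$ be the test with the smaller cost. Then
\begin{align}
 a+b&\le\sum_{S\ne\varnothing}3^{|S|}c_S^2\min\{1,\gamma_S^{-1}\}
 \le\frac2{4^k}\sum_{S\ne\varnothing}3^{|S|}\bigl(\gamma_S^{-1}+\eta^29^{k-|S|}\bigr)\\
 &\le\frac2{4^k\eta}\Bigl(\frac65+\frac23\Bigr)^k+\frac{2\eta^212^k}{4^k}
 =2\Bigl(\frac78\Bigr)^k+2\Bigl(\frac{64}{75}\Bigr)^k\le4\Bigl(\frac78\Bigr)^k.
\end{align}
The last assertion follows because $\liminf_k\Pe\ge1/2$.
\end{proof}

\section{Two deterministic packing bounds}\label{sec:packing}
The first bound of this section shows that the loss for fixed ensembles is no worse than exponential. The second does not mention tests, and it is the one that we average over codebooks.

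\subsection{A bound linear in the testing errors}
\begin{theorem}[Deterministic $k$-sender packing]\label{thm:fixed}
Let $(p_m,\rho_m)_{m\in\cM}$ be a finite-dimensional ensemble with an arbitrary prior, let $T_{S,m}$ be effects, and define $a,b$ by \eqref{eq:ab}. Then
\begin{equation}\label{eq:fixed}
 \sqrt{\Pe}\le\sqrt b+\sqrt{2\cdot5^k\,a}.
\end{equation}
In particular, $\Pe\le(2\cdot5^k+1)(a+b)$, and $\Pe\le d+(2\cdot5^k/d)\,a+b$ for every $d>0$.
\end{theorem}
\begin{proof}
Put $A_m\coloneqq p_m\rho_m$, $\cK_m\coloneqq\supp A_m$, and $\cK\coloneqq\bigoplus_m\cK_m$. Let $J_m$ be the projector of $\cK$ onto $\cK_m$. Let $V_m$ be the restriction of $A_m^{1/2}$ to $\cK_m$, and let $V$ be the block row $(V_m)_m$, which maps $\cK$ to the output space. The Gram operator $G\coloneqq V^\dagger V$ has a positive definite block-diagonal part $D$. Set
\begin{equation}
 Q\coloneqq D^{1/2},\qquad W\coloneqq Q^{-1}(QGQ)^{1/2}Q^{-1},\qquad
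 \Delta\coloneqq\norm{QW-Q}_2^2=\Tr[D(W-I)^2].
\end{equation}
Then $W\ge0$ and $WDW=G$.

\emph{The measurement.}
Because $(QW)^\dagger QW=V^\dagger V$, there is a partial isometry $U$ with $UV=QW$. The effects $\Lambda_m\coloneqq U^\dagger J_mU$ sum to at most $I$. They satisfy $\Tr[\Lambda_mA_m]=\norm{J_mQWJ_m}_2^2$, while $\Tr A_m=\norm{QWJ_m}_2^2$. Their error is thus the squared Hilbert--Schmidt norm of the off-diagonal blocks of $QW$. As $Q$ is block diagonal, $\Pe\le\Delta$.

\emph{Splitting by error sets.}
Let $Y\coloneqq(W-I)(W+I)^{-1}$. Functional calculus gives
\begin{equation}
 \norm Y\le1,\qquad \norm{QY}_2^2=\norm{YQ}_2^2\le\Delta,\qquad
 \Tr[Y(G-D)]=\Tr[DY(W^2-I)]=\Delta.
\end{equation}
Let $Y_S$ keep the blocks $Y_{m\ell}$ with $S(m,\ell)=S$ and set the others to zero. If $\mathcal P_i$ is the pinching that keeps the blocks with $m_i=\ell_i$, then $Y_S=\prod_{i\in S}(\mathrm{id}-\mathcal P_i)\prod_{i\notin S}\mathcal P_i\,(Y)$. Hence $\norm{Y_S}\le2^{|S|}$. Inserting $T_{S,m}+(I-T_{S,m})$ into $G_{\ell m}=V_\ell^\dagger V_m$, we get
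\begin{equation}\label{eq:split}
 \Delta=\sum_m\sum_{\ell\ne m}\Tr[V_mY_{m\ell}V_\ell^\dagger T_{S(m,\ell),m}]
 +\sum_{S\ne\varnothing}\sum_m\Tr[J_mY_SV^\dagger(I-T_{S,m})V_m].
\end{equation}
We have $\norm{V_mY_{m\ell}}_2=\norm{(QY)_{m\ell}}_2$ and $\norm{V_\ell^\dagger T}_2^2\le\Tr[TA_\ell]$ for an effect $T$. By Cauchy--Schwarz, the first double sum has modulus at most $\sqrt{\Delta b}$. In the same way, the second has modulus at most $\sqrt a\,(\sum_{S\ne\varnothing}\norm{Y_SV^\dagger}_2^2)^{1/2}$. Now
\begin{equation}
 \norm{Y_SV^\dagger}_2=\norm{Y_SWQ}_2\le\norm{Y_SQ}_2+2^{|S|}\sqrt\Delta.
\end{equation}
The operators $Y_SQ$ occupy disjoint sets of blocks, so $\sum_S\norm{Y_SQ}_2^2\le\Delta$. Also $\sum_{S\ne\varnothing}4^{|S|}=5^k-1$. Equation~\eqref{eq:split} therefore gives
\begin{equation}
 \sqrt\Delta\le\sqrt b+\bigl(1+\sqrt{5^k-1}\bigr)\sqrt a\le\sqrt b+\sqrt{2\cdot5^k\,a},
\end{equation}
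which proves \eqref{eq:fixed}.

The first consequence follows by Cauchy--Schwarz. For the second, put $y\coloneqq\sqrt{2\cdot5^ka}$. If $\sqrt b+y\le1$, then $(\sqrt b+y)^2\le b+2y$. Otherwise $b+2y\ge b+2-2\sqrt b\ge1$. In both cases, $\Pe\le b+2y\le b+d+y^2/d$.
\end{proof}

\subsection{The minimum error as a log-determinant}
For a finite family $A=(A_m)_m$ of positive semidefinite operators, set $Z(t)\coloneqq\sum_m\{A_m>t\}$ and
\begin{equation}\label{eq:D}
\begin{aligned}
 \cD(A)&\coloneqq\int_0^\infty\bigl[(\ln2)\Tr Z(t)-\ln\det(I+Z(t))\bigr]\dd t\\
 &=\int_0^\infty\Bigl[\Phi_1(Z(t))-\sum_m\Phi_1(\{A_m>t\})\Bigr]\dd t.
\end{aligned}
\end{equation}
The two expressions agree because $\Phi_1(\Pi)=(1-\ln2)\Tr\Pi$ for a projector $\Pi$.

\begin{theorem}[Two-sided estimate of the minimum error]\label{thm:det}
Every finite family of positive semidefinite operators on a finite-dimensional space satisfies
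\begin{equation}
 \frac{\cD(A)}{3\ln2}\le\Err(A)\le8\,\cD(A).
\end{equation}
\end{theorem}
\begin{proof}
List the positive eigenvalues of all the $A_m$, with multiplicity, as $\lambda_1\ge\lambda_2\ge\cdots$. Let $u_j$ be corresponding unit eigenvectors, chosen orthonormal within each $A_m$. Define
\begin{equation}
 P_j\coloneqq\proj{u_j},\qquad Z_j\coloneqq\sum_{i\le j}P_i,\qquad
 \eps_j\coloneqq\bra{u_j}g(Z_{j-1})\ket{u_j}\in[0,1].
\end{equation}
The formula for a rank-one update gives $\det(I+Z_j)=(2-\eps_j)\det(I+Z_{j-1})$. The integrand in \eqref{eq:D} is consequently $-\sum_{j:\lambda_j>t}\ln(1-\eps_j/2)$. Since $\eps/2\le-\ln(1-\eps/2)\le\eps\ln2$ on $[0,1]$, integration yields
\begin{equation}\label{eq:D-eps}
 \tfrac12\sum_j\lambda_j\eps_j\le\cD(A)\le(\ln2)\sum_j\lambda_j\eps_j.
\end{equation}

\emph{Upper bound.}
We use the sequential measurement of Cheng and Liu~\cite{ChengLiuMultiple}. Measure $(P_j,I-P_j)$ for $j=1,2,\ldots$, stop at the first outcome $P_j$, and announce the index $m$ to which $u_j$ belongs. Fix $j$ and write $u=u_j$. For $i<j$, put $d_i\coloneqq P_i(I-P_{i-1})\cdots(I-P_1)u$, and let $d\coloneqq\sum_{i<j}d_i$. The unnormalized vector that reaches step $j$ is $u-d$. Pythagoras' theorem, applied at each step, gives $\norm{u-d}^2=1-\sum_{i<j}\norm{d_i}^2$. With $r\coloneqq\operatorname{Re}\langle u|d\rangle$, this says
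\begin{equation}
 2r=\norm d^2+\sum_{i<j}\norm{d_i}^2.
\end{equation}
For any vector $v$, we have $\langle u|d\rangle=\langle u-v|d\rangle+\sum_{i<j}\langle P_iv|d_i\rangle$. By Cauchy--Schwarz,
\begin{equation}
 r^2\le\bigl(\norm{u-v}^2+\bra vZ_{j-1}\ket v\bigr)\,2r.
\end{equation}
Minimizing with \eqref{eq:variational} gives $r\le2\eps_j$. On input $u_j$, the procedure stops at step $j$ with probability $|\langle u|u-d\rangle|^2\ge(1-r)^2\ge1-4\eps_j$. Hence $\Err(A)\le4\sum_j\lambda_j\eps_j\le8\cD(A)$.

\emph{Lower bound.}
Let $\Lambda$ be an optimal POVM and put $B_m\coloneqq\sum_{\ell\ne m}A_\ell$. Suppose that $u_j$ belongs to $A_m$. Then $Z_{j-1}\le P+B_m/\lambda_j$, where $P$ projects onto the earlier eigenvectors of $A_m$. Since $Pu_j=0$, every $v$ satisfies $\bra vP\ket v\le\norm{u_j-v}^2$. Taking $v=\Lambda_mu_j$ in \eqref{eq:variational}, we find
\begin{equation}
 \lambda_j\eps_j\le2\lambda_j\norm{(I-\Lambda_m)u_j}^2+\bra{u_j}\Lambda_mB_m\Lambda_m\ket{u_j}.
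\end{equation}
The sum over $j$ is at most $2\sum_m\Tr[(I-\Lambda_m)A_m]+\sum_m\Tr[\Lambda_mB_m]=3\Err(A)$. Now apply \eqref{eq:D-eps}.
\end{proof}

\section{Random coding for any number of senders}\label{sec:random}
By Theorem~\ref{thm:det}, the expected error is controlled by $\Phi_1$ of a random sum of projectors. We average this sum over one codebook at a time. Each step has constant one, so the factor eight is paid only once.

\subsection{A trace inequality}
The operator inequality $f(A+B)\le f(A)+f(B)$ can fail for noncommuting operators. It becomes true when both sides are paired with $A$.

\begin{lemma}\label{lem:trace}
For $A,B\ge0$ and $c\ge0$,
\begin{equation}
 \Tr[Af(cA+cB)]\le\Phi_c(A)+\Tr[Af(cB)].
\end{equation}
\end{lemma}
\begin{proof}
Put $X\coloneqq(I+B)^{-1/2}A^{1/2}$ and $C\coloneqq X^\dagger X\le A$. Factoring $(I+B)^{1/2}$ from both sides of $I+A+B$ shows that
\begin{equation}
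 \Tr[A(I+A+B)^{-1}]=\Tr[X^\dagger(I+XX^\dagger)^{-1}X]=\Tr g(C).
\end{equation}
The ordered eigenvalues of $C$ are at most those of $A$, and $g$ is $1$-Lipschitz. Therefore
\begin{equation}
 \Tr[Ag(A+B)]-\Tr[Ag(A)]=\Tr g(A)-\Tr g(C)\le\Tr[A-C]=\Tr[Ag(B)].
\end{equation}
For $c>0$, apply this to $\theta cA$ and $\theta cB$, divide by $\theta c$, and integrate over $0<\theta\le1$. The case $c=0$ is trivial.
\end{proof}

\subsection{Averaging over the codebooks}
\begin{proposition}\label{prop:tensor}
Let $Y_x\ge0$ for every input tuple $x$, and let $c\ge0$. Suppose that the codebooks are mutually independent and that the codewords of Sender~$i$ are pairwise independent with distribution $p_i$. Then
\begin{equation}\label{eq:tensor}
 \frac1M\,\ee\,\Phi_c\Bigl(\sum_{m\in\cM}Y_{x(m)}\Bigr)
 \le\sum_{S\subseteq[k]}\ee\,\Phi_{cN_S}(\ee_SY_x).
\end{equation}
\end{proposition}
\begin{proof}
First let $X_1,\ldots,X_n\ge0$ be pairwise independent with a common distribution, and put $B_j\coloneqq\sum_{j'\ne j}X_{j'}$. Then $\Phi_c(\sum_jX_j)=\sum_j\Tr[X_jf(cX_j+cB_j)]$. Jensen's inequality gives $\ee[f(cB_j)\mid X_j]\le f(c(n-1)\ee X_1)$. Together with Lemma~\ref{lem:trace}, this yields
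\begin{equation}\label{eq:one-step}
 \frac1n\,\ee\,\Phi_c\Bigl(\sum_jX_j\Bigr)\le\ee\,\Phi_c(X_1)+\Phi_{c(n-1)}(\ee X_1).
\end{equation}

We now induct on $k$, for all $c$ and all families $Y$ at once. For $k=0$ there is equality. For $k\ge1$, condition on the first $k-1$ codebooks and apply \eqref{eq:one-step} to $X_j\coloneqq\sum_{m'}Y_{x(m'),x_k(j)}$, where $m'$ runs over the messages of the first $k-1$ senders. The left side of \eqref{eq:tensor} is then at most
\begin{equation}
 \frac{M_k}M\,\ee\,\Phi_c\Bigl(\sum_{m'}Y_{x(m'),x_k}\Bigr)
 +\frac{M_k}M\,\ee\,\Phi_{c(M_k-1)}\Bigl(\sum_{m'}(\ee_{\{k\}}Y)_{x(m')}\Bigr).
\end{equation}
Apply the induction hypothesis to the first term, with $x_k$ fixed, to obtain the summands of \eqref{eq:tensor} with $k\notin S$. Apply it to the second term to obtain those with $k\in S$.
\end{proof}

\begin{proof}[Proof of \eqref{eq:main-upper}]
Use Proposition~\ref{prop:tensor} with $c=1$ and $Y_x=\{\rho_x>t\}$. The summand $S=\varnothing$ is $1/M$ times the mean of the sum subtracted in \eqref{eq:D}. Integrating over $t$ and applying Theorem~\ref{thm:det}, we get
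\begin{equation}
 \ee_\cC\Pe\le\frac8M\,\ee\,\cD\bigl((\rho_{x(m)})_m\bigr)\le8\sum_{S\ne\varnothing}\cU_S.
\end{equation}
Next fix $x_{S^c}$ and write $\rho_x=\sum_j\lambda_{x,j}\proj{u_{x,j}}$. Apply Lemma~\ref{lem:levels} to the vectors $\sqrt{p_S(x_S)}\,u_{x,j}$ with levels $\lambda_{x,j}$. Here $F(t)=\ee_S\{\rho_x>t\}$ and $\Sigma=\ee_S\rho_x$. After averaging over $x_{S^c}$, the lemma and \eqref{eq:harmonic} give $\cU_S\le\ee\,h(\rho_x,N_S\ee_S\rho_x)\le\alpha_S+N_S\beta_S$.
\end{proof}

\subsection{The converse for the random-code ensemble}
For the lower bound we average a good decoder over the other codewords. This produces slightly modified signals whose partial averages are all bounded, and a second-moment argument then applies.

\begin{proof}[Proof of \eqref{eq:main-lower}]
Fix $t>0$ and put $\Pi_x\coloneqq\{\rho_x>t\}$. For each codebook, choose an optimal POVM $\Lambda$ for the family $(\Pi_{x(\ell)})_\ell$. Let $m$ be uniform and independent of the codebook, and set $\eta=\eta(t)\coloneqq\ee\Tr[(I-\Lambda_m)\Pi_{x(m)}]$. The value of $\cD$ on this family of projectors is the integrand of $\cD((\rho_{x(\ell)})_\ell)$ at $t$. Both halves of Theorem~\ref{thm:det} therefore give
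\begin{equation}\label{eq:eta-int}
 \int_0^\infty\eta(t)\dd t\le24\,(\ln2)\,\ee_\cC\Pe.
\end{equation}

\emph{Modified signals.}
Define
\begin{equation}
 \overline\Lambda_x\coloneqq\ee[\Lambda_m\mid x(m)=x],\quad
 V_x\coloneqq\overline\Lambda_x\Pi_x,\quad A_x\coloneqq V_xV_x^\dagger,\quad
 C_x\coloneqq(\Pi_x-V_x)(\Pi_x-V_x)^\dagger.
\end{equation}
Then $A_x\le\overline\Lambda_x\le I$ and $\ee\Tr C_x=\ee\Tr[\Pi_x(I-\overline\Lambda_x)^2]\le\eta$. The inequality $(X+Y)(X+Y)^\dagger\le2XX^\dagger+2YY^\dagger$ gives
\begin{equation}\label{eq:compare}
 \Pi_x\le2A_x+2C_x,\qquad A_x\le2\Pi_x+2C_x.
\end{equation}
In particular, $\ee\Tr[(I-\Lambda_m)A_{x(m)}]\le4\eta$.

Let $S'\subseteq[k]$. Given the codebook and the messages outside $S'$, the mean of $\Lambda_m$ is at most $I/\prod_{i\in S'}M_i$, because $\Lambda$ is a POVM. These data determine the transmitted inputs outside $S'$, so the same bound holds for $\ee_{S'}\overline\Lambda_x$. Consequently,
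\begin{equation}\label{eq:bounded}
 N_{S'}\,\ee_{S'}A_x\le I\qquad\text{for every }S'\subseteq[k].
\end{equation}

\emph{The second moment.}
Let $H\coloneqq\sum_{\ell:S(m,\ell)=S}A_{x(\ell)}$, and condition on $m$ and on $x(m)=x$. The conditional mean of $H$ is $N_S\ee_SA_x$. Two tuples $\ell,\ell'$ in this sum differ on some $S'\subseteq S$. There are at most $N_SN_{S'}$ such ordered pairs, and for each of them $A_{x(\ell)}A_{x(\ell')}$ has conditional mean $\ee_S[(\ee_{S'}A_x)^2]$. By \eqref{eq:bounded}, the conditional mean of $H^2$ is at most $2^{|S|}N_S\ee_SA_x$. Writing $V\coloneqq V_{x(m)}$, we obtain
\begin{equation}
 q\coloneqq\ee\norm{H^{1/2}V}_2^2=N_S\,\ee\Tr[(\ee_SA_x)^2],\qquad
 \ee\norm{HV}_2^2\le2^{|S|}q.
\end{equation}
We also have $\ee\norm{(I-\Lambda_m)V}_2^2\le4\eta$ and
\begin{equation}
 \ee\norm{H^{1/2}\Lambda_mV}_2^2\le\ee\Tr[\Lambda_mH]
 \le\ee\sum_{\ell\ne m}\Tr[\Lambda_mA_{x(\ell)}]=\ee\Tr[(I-\Lambda_m)A_{x(m)}]\le4\eta.
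\end{equation}
Split $q=\ee\Tr[V^\dagger\Lambda_mHV]+\ee\Tr[V^\dagger(I-\Lambda_m)HV]$ and apply Cauchy--Schwarz to each term. This gives $q\le\sqrt{4\eta q}\,(1+2^{|S|/2})$, that is, $q\le4(1+2^{|S|/2})^2\eta$.

Finally, \eqref{eq:compare} and \eqref{eq:increment} imply
\begin{equation}
 \ee\,\Phi_{N_S}(\ee_S\Pi_x)\le\ee\,\Phi_{N_S}(2\ee_SA_x)+2\eta\le2q+2\eta\le25\cdot2^{|S|}\eta,
\end{equation}
where the last step uses $|S|\ge1$. Integrate over $t$, and use \eqref{eq:eta-int} and $600\ln2<2^9$.
\end{proof}

\section{Entanglement-assisted classical communication}\label{sec:ea}
In position-based coding~\cite{AJW,QWW}, Sender~$i$ shares $M_i$ copies of an entangled state with the receiver and feeds the share numbered $m_i$ into a quantum channel. Let $\omega_{R_1\cdots R_kB}$ be the joint state of the selected reference systems and the output. Put $\tau_i\coloneqq\omega_{R_i}$, and restrict $R_i$ to the support of $\tau_i$. The received states and the binary alternatives are
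\begin{equation}\label{eq:position}
 \rho_m\coloneqq\omega_{R_{1,m_1}\cdots R_{k,m_k}B}\otimes\bigotimes_i\bigotimes_{j\ne m_i}(\tau_i)_{R_{i,j}},
 \qquad
 \sigma_S\coloneqq\bigotimes_{i\in S}\tau_i\otimes\omega_{R_{S^c}B}.
\end{equation}
The unused references rescale the eigenvalues of $\omega$. We account for this by rescaling the level $t$.

\begin{theorem}[One-shot entanglement-assisted decoding]\label{thm:ea}
For every $k$, all message sizes, and all effects $T_S$ on the finite-dimensional system $R_1\cdots R_kB$, the uniform ensemble \eqref{eq:position} satisfies
\begin{equation}
 \Pe\le8\sum_{S\ne\varnothing}\bigl(\Tr[(I-T_S)\omega]+N_S\Tr[T_S\sigma_S]\bigr).
\end{equation}
\end{theorem}
\begin{proof}
Call $X$ a profile if $t\mapsto X(t)\ge0$ is a step function on $(0,\infty)$ that vanishes for large $t$. Functions of profiles are taken pointwise. Put $\langle X,Y\rangle\coloneqq\int_0^\infty\Tr[X(t)Y(t)]\dd t$ and $\Psi_c(X)\coloneqq\langle X,f(cX)\rangle$. For a reference system $R$ with state $\tau=\sum_rq_r\proj r$, define maps that add and remove $R$:
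\begin{equation}
 (\iota_RX)(t)\coloneqq\sum_rX(t/q_r)\otimes\proj r,\qquad
 (\pi_RY)(t)\coloneqq\sum_rq_r\bra rY(q_rt)\ket r.
\end{equation}
Maps belonging to different systems commute. The map $\iota_R$ sends the profile $\{\rho>t\}$ to $\{\rho\otimes\tau>t\}$. A change of variables, direct substitution, and Jensen's inequality give
\begin{equation}\label{eq:rules}
 \langle\iota_RX,Y\rangle=\langle X,\pi_RY\rangle,\quad
 \pi_R\iota_RX=X,\quad f(\iota_RX)=\iota_Rf(X),\quad \pi_Rf(Y)\le f(\pi_RY).
\end{equation}
In particular, $\Psi_c(\iota_RX)=\Psi_c(X)$.

Let $X$ be a profile on $R_i$ and any other systems. Form $X_j$ by renaming $R_i$ as $R_{i,j}$ and applying $\iota_{R_{i,j'}}$ for every $j'\ne j$. Put $\mathsf S_iX\coloneqq\sum_jX_j$ and $B_j\coloneqq\sum_{j'\ne j}X_{j'}$. Applying $\pi_{R_{i,j'}}$ to $B_j$ for every $j'\ne j$ gives $(M_i-1)\iota_{R_{i,j}}\pi_{R_i}X$. By \eqref{eq:rules},
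\begin{equation}
 \langle X_j,f(cB_j)\rangle\le\bigl\langle X,\iota_{R_i}f(c(M_i-1)\pi_{R_i}X)\bigr\rangle=\Psi_{c(M_i-1)}(\pi_{R_i}X).
\end{equation}
Lemma~\ref{lem:trace} now gives the counterpart of \eqref{eq:one-step},
\begin{equation}\label{eq:ea-step}
 M_i^{-1}\Psi_c(\mathsf S_iX)\le\Psi_c(X)+\Psi_{c(M_i-1)}(\pi_{R_i}X).
\end{equation}
Let $\Pi(t)\coloneqq\{\omega>t\}$. Then $\sum_m\{\rho_m>t\}=(\mathsf S_1\cdots\mathsf S_k\Pi)(t)$, and $\Psi_1$ takes the value $\Psi_1(\Pi)$ on each profile $\{\rho_m>t\}$. Since $\pi_{R_i}$ commutes with $\mathsf S_{i'}$ for $i'\ne i$, we can use \eqref{eq:ea-step} once for each sender. With $\pi_S\coloneqq\prod_{i\in S}\pi_{R_i}$, the result is
\begin{equation}
 M^{-1}\cD((\rho_m)_m)\le\sum_{S\ne\varnothing}\Psi_{N_S}(\pi_S\Pi).
\end{equation}

Write $\omega=\sum_j\lambda_j\proj{u_j}$ and $\bigotimes_{i\in S}\tau_i=\sum_rq_r\proj r$ in the product eigenbasis. The profile $\pi_S\Pi$ has the form in Lemma~\ref{lem:levels}, with vectors $\sqrt{q_r}\,(\bra r\otimes I)\ket{u_j}$, levels $\lambda_j/q_r$, and $\Sigma=\omega_{R_{S^c}B}$. Hence
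\begin{equation}
 \Psi_{N_S}(\pi_S\Pi)\le\sum_{j,r}\lambda_j\bra{u_j}\bigl(\proj r\otimes g(N_Sq_r\Sigma/\lambda_j)\bigr)\ket{u_j}=h(\omega,N_S\sigma_S).
\end{equation}
Theorem~\ref{thm:det} and \eqref{eq:harmonic} finish the proof.
\end{proof}

\section{Distributed classical compression with quantum side information}\label{sec:compression}
Now let $\omega=\sum_xp(x)\proj x_{X_{[k]}}\otimes\rho_x$ be a source whose distribution $p$ may be correlated. Sender~$i$ sees $x_i$ and transmits a hash value $\chi_i(x_i)\in[L_i]$. The receiver holds $B$ and has to recover $x$. The hash functions are independent and two-universal, which means that $\Pr\{\chi_i(x_i)=\chi_i(x_i')\}\le1/L_i$ whenever $x_i\ne x_i'$. Put $L_S\coloneqq\prod_{i\in S}L_i$.

\begin{theorem}[One-shot distributed compression]\label{thm:compression}
For every $k$, every finite source with finite-dimensional side information, independent two-universal hashes, and all effects $T_S$ on $X_{[k]}B$,
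\begin{equation}
 \ee_\chi\Pe\le8\sum_{S\ne\varnothing}\Bigl(\Tr[(I-T_S)\omega]+\frac1{L_S}\Tr[T_S(I_{X_S}\otimes\omega_{X_{S^c}B})]\Bigr).
\end{equation}
\end{theorem}
\begin{proof}
Consider first one sender with $L$ bins, and let $Y_x\ge0$. The sum of the $Y_{x'}$ with $x'\ne x$ in the bin of $x$ has mean at most $L^{-1}\sum_{x'}Y_{x'}$. Lemma~\ref{lem:trace}, Jensen's inequality, and monotonicity of $f$ give
\begin{equation}
 \ee\sum_{y}\Phi_c\Bigl(\sum_{x:\chi(x)=y}Y_x\Bigr)\le\sum_x\Phi_c(Y_x)+\Phi_{c/L}\Bigl(\sum_xY_x\Bigr).
\end{equation}
For $k$ senders, condition on the first $k-1$ hash functions and apply this inequality to the last sender, separately for each tuple of bins of the others. Induction as in Proposition~\ref{prop:tensor} yields
\begin{equation}
 \ee\sum_y\Phi_c\Bigl(\sum_{x:\chi(x)=y}Y_x\Bigr)\le\sum_{S\subseteq[k]}\sum_{x_{S^c}}\Phi_{c/L_S}\Bigl(\sum_{x_S}Y_x\Bigr).
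\end{equation}
The minimum error is the sum over $y$ of $\Err((p(x)\rho_x)_{x:\chi(x)=y})$. Apply Theorem~\ref{thm:det} to each summand, and take $c=1$ and $Y_x=\{p(x)\rho_x>t\}$ above. The term $S=\varnothing$ cancels the sum subtracted in \eqref{eq:D}. By Lemma~\ref{lem:levels}, used for each $x_{S^c}$, the integral of the term $S\ne\varnothing$ is at most $h(\omega,L_S^{-1}I_{X_S}\otimes\omega_{X_{S^c}B})$. Conclude with \eqref{eq:harmonic}.
\end{proof}

\section{The exact order of the error for memoryless channels}\label{sec:order}
For fixed $k$, Theorem~\ref{thm:main} determines the expected error up to constant factors. We now evaluate its terms for $n$ uses of a channel. Define the Gallager functions~\cite{Gallager}
\begin{equation}
 E_{0,S}(s)\coloneqq-\ln\ee\Tr\Bigl[\bigl(\ee_S\,\rho_x^{1/(1+s)}\bigr)^{1+s}\Bigr],\qquad0\le s\le1.
\end{equation}
Call the channel \emph{nondegenerate} if all $\rho_x$ are positive definite and the following holds: for each sender $i$ and each choice of the other inputs, there is no nonzero vector $v$ for which $(\ln\rho_x)v$ is the same for all $x_i$.

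For positive definite qubit outputs, this only asks that each sender can change the output whatever the others do. Indeed, a singular Hermitian $2\times2$ matrix is semidefinite, and $\ln\rho\le\ln\rho'$ forces $\rho=\rho'$ for states.

\begin{theorem}[Exact order of the random-coding error]\label{thm:order}
Fix $k$, a nondegenerate channel, and a product distribution $p$ of full support. Let $R_i>0$ satisfy $R(S)\coloneqq\sum_{i\in S}R_i<I(X_S;B|X_{S^c})$ for every nonempty $S$. Give Sender~$i$ a codebook of $M_i=\lceil e^{nR_i}\rceil$ independent words from $p_i^{\otimes n}$. Let $s_S$ maximize $E_{0,S}(s)-sR(S)$ on $[0,1]$. Then, as $n\to\infty$,
\begin{equation}
 \ee_\cC\Pe=\Theta\Bigl(\sum_{S\ne\varnothing}n^{-\gamma_S}e^{-n[E_{0,S}(s_S)-s_SR(S)]}\Bigr),
 \qquad
 \gamma_S\coloneqq\begin{cases}(1+s_S)/2,&s_S<1,\\1/2,&s_S=1.\end{cases}
\end{equation}
\end{theorem}

The proof uses two classical facts~\cite{Petrov}. Esseen's concentration inequality states that, for $0<\theta_0\le1$, a real random variable $X$ falls in any given unit interval with probability at most $2\theta_0^{-1}\int_{-\theta_0}^{\theta_0}|\ee e^{\mathrm i\theta X}|\dd\theta$. The Berry--Esseen theorem applies to a sum of $n$ independent, uniformly bounded variables with variances bounded below. It states that the distribution function of the sum is uniformly within $O(n^{-1/2})$ of the Gaussian one with the same mean and variance.

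\begin{proof}
By Theorem~\ref{thm:main}, it is enough to find the order of each $\cU_S$ for the block channel. Fix $S$, and write $s=s_S$, $r=1/(1+s)$, $E=E_{0,S}(s)$, $N=N_S$, and $z=x_{S^c}$. Note that $\ln N=nR(S)+o(1)$.

\emph{A tilted distribution.}
Diagonalize $\rho_x=\sum_j\lambda_{x,j}\proj{u_{x,j}}$ and $\Sigma_z\coloneqq\ee_S\rho_x^r=\sum_y\mu_{z,y}\proj{e_{z,y}}$. Define the probability distribution
\begin{equation}
 Q(x,j,y)\coloneqq e^Ep(x)\,\lambda_{x,j}^r\,\mu_{z,y}^s\,|\langle e_{z,y}|u_{x,j}\rangle|^2,
\end{equation}
whose $(z,y)$ marginal is $e^Ep(z)\mu_{z,y}^{1+s}$. Put $L\coloneqq\ln\lambda_{x,j}$ and $K\coloneqq\ln\mu_{z,y}$. Given $(z,y)$, the variable $L$ is not constant. Otherwise $e_{z,y}$ would be an eigenvector of $\rho_x$ with the same eigenvalue for every $x_S$, contrary to nondegeneracy.

Differentiation gives $E_{0,S}'(s)=\ee_Q[rL-K]$. The same calculation at $0$ gives $E_{0,S}'(0)=I(X_S;B|X_{S^c})>R(S)$, so $s>0$. By maximality, $E_{0,S}'(s)=R(S)$ if $s<1$, and $E_{0,S}'(s)\ge R(S)$ if $s=1$.

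For $n$ uses we take product eigenbases and the product distribution, still denoted by $Q$. We write $\rho,\Sigma,\lambda,\mu$ for the block quantities. Then $L_n=\ln\lambda$ and $K_n=\ln\mu$ are sums of $n$ independent copies of $L$ and $K$.

\emph{Upper bound.}
For one use, let $Jv\coloneqq\bigoplus_{x_S}\sqrt{p_S(x_S)}\,\rho_x^{r/2}\Sigma_z^{-1/2}v$ and $H\coloneqq\bigoplus_{x_S}\ln\rho_x$. Then $J$ is an isometry, and
\begin{equation}
 \Gamma_z(\theta)\coloneqq\Sigma_z^{-1/2}\,\ee_S[\rho_x^{r+\mathrm i\theta}]\,\Sigma_z^{-1/2}=J^\dagger e^{\mathrm i\theta H}J.
\end{equation}
Uniformly over unit vectors $v$,
\begin{equation}
 \norm{\Gamma_z(\theta)v}^2=1-\norm{(I-JJ^\dagger)e^{\mathrm i\theta H}Jv}^2
 =1-\theta^2\norm{(I-JJ^\dagger)HJv}^2+O(|\theta|^3).
\end{equation}
If $HJv=Jw$, then $(\ln\rho_x)\Sigma_z^{-1/2}v=\Sigma_z^{-1/2}w$ for every $x_S$, which forces $v=0$. Thus $(I-JJ^\dagger)HJ$ is injective. It follows that there are $c_0>0$ and $0<\theta_0\le1$ with $\norm{\Gamma_z(\theta)}\le e^{-c_0\theta^2}$ for all $z$ and all $|\theta|\le\theta_0$.

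Fix $z^n$ and a block vector $v$ with $\bra v\Sigma\ket v=1$. The function $\theta\mapsto\bra v\ee_S\rho^{r+\mathrm i\theta}\ket v$ is the characteristic function of a random variable $X$ supported on the values $\ln\lambda$. The operator norm is multiplicative on tensor products, so this function has modulus at most $e^{-c_0n\theta^2}$ for $|\theta|\le\theta_0$. By Esseen's inequality, every unit interval has probability $O(n^{-1/2})$, uniformly in $z^n$ and $v$. Since $\bra v\ee_S\{\rho\ge t\}\ket v=\ee[e^{-rX}\mathbf1\{X\ge\ln t\}]$, summing a geometric series gives
\begin{equation}
 \ee_S\{\rho\ge t\}\le\kappa\,t^{-r}\Sigma\quad\text{for all }t>0,\qquad\kappa\coloneqq C_1n^{-1/2},
\end{equation}
with a constant $C_1$. Insert this in the first inequality of Lemma~\ref{lem:levels}, and put $W\coloneqq\ln(N\kappa)+K_n-rL_n$. Because $\lambda=\lambda^r(N\kappa\mu)^se^{-sW}$, we obtain
\begin{equation}
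 \cU_S\le(N\kappa)^se^{-nE}\,\ee_Q\bigl[e^{-sW}g(e^W)\bigr].
\end{equation}
For $s=1$ the expectation is at most one. For $s<1$ the integrand is at most $e^{-\min\{s,1-s\}|W|}$. The variable $K-rL$ is not constant, so by Berry--Esseen $W$ lies in any unit interval with probability $O(n^{-1/2})$. The expectation is then $O(n^{-1/2})$. In both cases, $\cU_S=O(n^{-\gamma_S}N^se^{-nE})$.

\emph{Lower bound.}
Let $\overline L_n\coloneqq\ee_Q[L_n\mid z^n,y^n]$. The variable $K_n-r\overline L_n$ is a sum of $n$ independent bounded terms of mean $-E_{0,S}'(s)$. By Chebyshev's inequality, there is a constant $C_2>0$ such that the event
\begin{equation}\label{eq:good}
 |K_n-r\overline L_n+nE_{0,S}'(s)|\le rC_2\sqrt n/4
\end{equation}
has $Q$-probability at least $1/2$.

Given $(z^n,y^n)$, the summands of $L_n$ are independent and bounded, with variances bounded below. Choose a sufficiently large constant $C_3$. For all large $n$, Berry--Esseen shows that $L_n\in(u,u+C_3]$ has conditional probability at least $n^{-1/2}$ whenever $|u-\overline L_n|\le C_2\sqrt n$. For such $u$, and with $c\coloneqq e^{-rC_3}$,
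\begin{equation}
 \bra{e_{z^n,y^n}}\ee_S\{\rho>e^u\}\ket{e_{z^n,y^n}}
 =\mu\,\ee_Q\bigl[e^{-rL_n}\mathbf1\{L_n>u\}\bigm|z^n,y^n\bigr]\ge cn^{-1/2}\mu e^{-ru}.
\end{equation}
Convexity gives $\Tr\varphi(Y)\ge\sum_y\varphi(\bra{e_y}Y\ket{e_y})$ in every orthonormal basis, and $\varphi$ is increasing. Use these facts in \eqref{eq:US}. Then substitute $t=e^u$ and $w=\ln(cNn^{-1/2}\mu)-ru$, so that $e^u=(cNn^{-1/2}\mu)^{1+s}e^{-(1+s)w}$. The result is
\begin{equation}\label{eq:lower-int}
 \cU_S\ge\frac{c^{1+s}}r\,N^sn^{-(1+s)/2}e^{-nE}\;
 \ee_Q\int_{|w-w_0|\le rC_2\sqrt n}e^{-(1+s)w}\varphi(e^w)\dd w,
\end{equation}
where $w_0\coloneqq\ln(cNn^{-1/2})+K_n-r\overline L_n$. On the event \eqref{eq:good} and for large $n$, the center $w_0$ is within $rC_2\sqrt n/2$ of $n[R(S)-E_{0,S}'(s)]$.

If $s<1$, this last number is zero. The range of integration then contains $[0,1]$, and the integral is bounded below by a positive constant. If $s=1$, the number is nonpositive, and the range contains an interval of length $rC_2\sqrt n/2$ inside $(-\infty,0]$. On that interval the integrand is at least $1/4$, since $\varphi(u)\ge u^2/4$ for $0\le u\le1$. In both cases, \eqref{eq:lower-int} gives $\cU_S=\Omega(n^{-\gamma_S}N^se^{-nE})$.
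\end{proof}

\section{Relation to earlier approaches and scope}\label{sec:relation}
Our contribution concerns several senders. Several of the tools come from work on state discrimination and on channels with one sender, and we identify them here.

\subsection{Sources of the ingredients}
The deterministic packing problem, with the sums $a$ and $b$, is Wilde's formulation~\cite{Wilde}. Theorems~\ref{thm:fixed}, \ref{thm:main}, \ref{thm:ea}, and~\ref{thm:compression} treat the settings of his Theorem~6.2, Proposition~6.3, Theorem~7.1, and Theorem~8.1, respectively. Our proofs do not use Sen's tilting or auxiliary labels.

The measurement in Theorem~\ref{thm:det} is due to Cheng and Liu~\cite{ChengLiuMultiple}, and ordering all eigenvectors by their eigenvalues goes back to Li~\cite{Li}. Cheng and Liu analyze it with Gao's union bound~\cite{Gao}, which bounds the error on $u_j$ by $4\bra{u_j}Z_{j-1}\ket{u_j}$. Our argument follows the Pythagorean bookkeeping of known proofs of that bound~\cite{OMW}, but replaces $Z_{j-1}$ by $g(Z_{j-1})$. This change is what lets the errors add up to a determinant.

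Trace inequalities similar in kind to Lemma~\ref{lem:trace} were studied by Audenaert~\cite{Audenaert}, and we claim no priority for that elementary lemma. Inequality~\eqref{eq:one-step} has the shape of a noncommutative Rosenthal inequality~\cite{JungeXu}. Treating the parties one at a time is familiar from multipartite decoupling~\cite{ColomerWinter}. The rescaling of $t$ in Section~\ref{sec:ea} is an elementary version of the crossed-product construction for nontracial states~\cite{Haagerup}.

Theorem~\ref{thm:fixed} compares a block Gram operator with its diagonal part, as do Lee and Lami~\cite{LeeLami}. The operator $W$ is the one used by Fuchs and Caves to study fidelity~\cite{FuchsCaves}, and the resulting decoder is Holevo's quadratically weighted measurement; see~\cite{Tyson}.

\subsection{Comparison with other bounds}
Cheng and Liu~\cite{ChengLiuMultiple} and Lee and Lami~\cite{LeeLami} bound the minimum error by an absolute constant times the sum of the optimal errors over all \emph{pairs} of states. This is the other extreme from Cheng's bound~\cite{Cheng}, which uses one test against all competitors. Simultaneous decoding needs the intermediate case of one test for each error set. Theorem~\ref{thm:obstruction} shows that, for fixed ensembles, the absolute constants at the two extremes do not extend to this case.

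For one sender, Cheng and Liu proved Gallager's bound with a constant prefactor~\cite{ChengLiuLayer}. The powers of $n$ in Theorem~\ref{thm:order} are those found for classical point-to-point channels by Altu\u g and Wagner~\cite{AltugWagner} and by Scarlett \textit{et al}.~\cite{Scarlett}. The two successive concentration estimates in our upper bound follow their scalar strategy.

\subsection{Limitations of the statements}
We do not claim that the constant eight is optimal, and we do not determine the exponential rate for fixed ensembles, which lies between $8/7$ and $5$. The coefficient of the false-acceptance term in \eqref{eq:main-upper} is eight, whereas it is one in \eqref{eq:wilde}. The last form of Theorem~\ref{thm:fixed} keeps the coefficient one, at the price of an exponential coefficient of $a$. For $k=1$, Cheng's bound in terms of $a$ and $b$ is better than either of ours.

The lower bound \eqref{eq:main-lower} and Theorem~\ref{thm:order} concern the average over independent codebooks, and say nothing against better individual codes. We do not treat maximal error, nonunique decoding, or the complexity of the measurement.

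\section{Conclusion}\label{sec:conclusion}

\subsection{Summary of contributions}
In finite dimensions, the average error of quantum simultaneous decoding is bounded linearly by the errors of separately chosen binary tests. For arbitrary ensembles the best constant is $2^{\Theta(k)}$. For independent random codebooks, position-based codes, and independent two-universal hashes, it is at most eight. For random codebooks, the quantities $\cU_S$ also determine the expected error up to a factor depending only on $k$.

\subsection{Future directions}
Three questions remain. The first is whether the factor eight in front of the testing errors can be replaced by one. The second is the exact exponential rate of the deterministic constant. The third is whether an absolute constant survives when the receiver needs only some of the messages, as in an interference channel.

\end{document}
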